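# Counting Evaluations: A Short Proof of the Sample Complexity Bounds for Adaptive $\boldsymbol\epsilon$-PAL

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Pareto set identification for a vector-valued Gaussian process (GP) observed with noise on a well-behaved compact metric space. Nika, Elahi, Ararat and Tekin showed that their algorithm, Adaptive $\boldsymbol\epsilon$-PAL, returns an $\boldsymbol\epsilon$-accurate Pareto set with high probability. They bounded its number of evaluations both by the information gain and by the metric dimension. We give a short, self-contained proof of their theorem for the same algorithm. Both bounds follow by counting, because every evaluation is made at a point of large posterior variance. Accuracy follows from an invariant of the algorithm. The constants in our bounds are explicit and no larger than the original ones.

## 1 Introduction

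When designs are judged on several criteria and each test is noisy and expensive, one wants to know how many tests it takes to find the best trade-offs. Nika et al. (2025) study this question for an objective $\boldsymbol f$ drawn from a GP on an infinite design space. Their algorithm grows a tree of cells and keeps a confidence rectangle for each cell. Their main theorem gives an information-type and a dimension-type bound on its sample complexity. The proof uses seventeen lemmas, four propositions and a corollary, and it imports a chaining inequality from Shekhar and Javidi (2018).

**Main contribution.** We prove the whole theorem with four elementary lemmas and two counting arguments. Beyond linear algebra and basic probability, we use only Gaussian conditioning and the scalar Gaussian tail bound. There are three simplifications.

- **One threshold gives both bounds.** The original proof estimates a sum of rectangle diameters twice, once by Cauchy–Schwarz and once by splitting it over the levels of the tree. We never form this sum. Each evaluation has posterior variance above a threshold that does not depend on its depth. A determinant then gives the first bound, and the pigeonhole principle gives the second.
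- **An invariant gives accuracy.** Each design always has an active node that either contains it or certifiably $\boldsymbol\epsilon$-dominates it. This replaces two separate arguments about chains of discarded nodes.
- **The tree controls the variation of $\boldsymbol f$.** One union bound over its nodes suffices. We need neither the imported inequality nor a comparison of dimensions under different metrics.

**Organization.** Section 2 discusses earlier work. Sections 3 and 4 recall the problem and the algorithm. Section 5 states the theorem and compares constants, and Section 6 concludes. Appendix A describes the design space, and Appendix B contains the complete proof.

## 2 Related Work

### 2.1 Multi-objective optimization

Auer et al. (2016) study Pareto front identification with finitely many arms. Korkmaz et al. (2024) use GPs and general ordering cones. Their guarantees concern finite design sets, and their continuous variant is heuristic. We know of no earlier proof of Theorem 1 other than that of Nika et al. (2025). Table 1 compares the two proofs.

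*Table 1: Comparison with the original proof.*

| Step | Nika et al. (2025) | This paper |
|---|---|---|
| Stopping and maximal depth | Lemmas 3, 4; Proposition 3 | Lemma 2 |
| Good events | Lemmas 2, 6, 7 (imported); Corollary 1 | Lemma 3 |
| Accuracy | Lemmas 8–10 | Lemma 4 |
| Information-type bound | Lemmas 11–13, 16, 17; Propositions 2, 4 | Proposition 1 |
| Dimension-type bound | Lemmas 1, 5, 14, 15; Proposition 5 | Lemma 1; Proposition 2 |

### 2.2 Adaptive discretization

Trees of partitions were used for bandits by Bubeck et al. (2011) and for GPs by Shekhar and Javidi (2018, 2019). From the latter two papers we take the variance bound $\sigma^2/n$ after $n$ repeated evaluations, and the bound on a confidence width by the larger of its two components. Chaining is classical (Dudley, 1967). Contal and Vayatis (2016, Theorem 1) carry it out along a discretization tree, and Lemma 3 applies this idea with a fixed stride.

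### 2.3 $\epsilon$-Pareto active learning

The discarding and covering rules descend from Zuluaga et al. (2013, 2016). So does the stopping criterion at the start of our Lemma 2, which is Lemma 3 of Nika et al. We reprove it, together with their depth bound. Our invariant rests on the same monotonicity facts as their Lemmas 9 and 10, and it resembles the invariant of $\epsilon$-dominance archives (Laumanns et al., 2002).

The posterior union bound and the log-determinant identity follow Srinivas et al. (2012). Counting the rounds with large variance is the idea of the elliptical potential count lemma (Lattimore and Szepesvári, 2020, Exercise 19.3; Gales et al., 2022; Flynn and Reeb, 2024).

## 3 Background and formulation

Fix $m\ge2$ and a well-behaved compact metric space $(\mathcal X,d)$ with metric dimension $D_1$ (see Appendix A). Such a space carries an $N$-ary tree of nodes. A node $z$ of depth $h$ has a cell $X_z$ with
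$$B(z,v_2\rho^h)\subseteq X_z\subseteq B(z,v_1\rho^h),$$
and $X_z$ is the union of the cells of its children. Balls are closed, and $\|\cdot\|$ is the Euclidean norm.

### 3.1 Multi-objective optimization

For vectors in $\mathbb R^m$, write $\boldsymbol a\preceq\boldsymbol a'$ if $a^j\le a'^j$ for all $j$. Write $\boldsymbol a\prec\boldsymbol a'$ if, in addition, $\boldsymbol a\ne\boldsymbol a'$. The Pareto set $\mathcal O$ of $\boldsymbol f:\mathcal X\to\mathbb R^m$ consists of the designs $x$ for which no $x'$ satisfies $\boldsymbol f(x)\prec\boldsymbol f(x')$.

**Definition 1.** The *$\boldsymbol\epsilon$-Pareto front* is
$$\mathcal Z_{\boldsymbol\epsilon}=\big(\boldsymbol f(\mathcal O)-\mathbb R^m_+\big)\setminus\big(\boldsymbol f(\mathcal O)-2\boldsymbol\epsilon-\mathbb R^m_+\big).$$
A nonempty set $P\subseteq\mathcal X$ is an *$\boldsymbol\epsilon$-accurate Pareto set* if $\boldsymbol f(P)\subseteq\mathcal Z_{\boldsymbol\epsilon}$ and each $\boldsymbol a\in\mathcal Z_{\boldsymbol\epsilon}$ satisfies $\boldsymbol a\preceq\boldsymbol f(x)+\boldsymbol\epsilon$ for some $x\in P$.

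### 3.2 Prior knowledge on $\boldsymbol f$

The objective is a centered $m$-output GP with matrix-valued covariance $\boldsymbol k$. Its coordinates may be dependent. As usual, we work with its continuous version (Remark 3). The $\tau$th evaluation is made at a design $\tilde x_\tau$ and returns $\boldsymbol f(\tilde x_\tau)$ plus independent $\mathcal N(0,\sigma^2I_m)$ noise, where $\sigma>0$.

Let $\boldsymbol y_{[\tau]}$ stack the first $\tau$ observations. Put $K_{[\tau]}=(\boldsymbol k(\tilde x_i,\tilde x_{i'}))_{i,i'\le\tau}$ and $\boldsymbol k_{[\tau]}(x)=[\boldsymbol k(x,\tilde x_1),\dots,\boldsymbol k(x,\tilde x_\tau)]$. The posterior law of $\boldsymbol f(x)$ is Gaussian, with mean and covariance
$$
\begin{aligned}
\boldsymbol\mu_\tau(x)&=\boldsymbol k_{[\tau]}(x)(K_{[\tau]}+\sigma^2I)^{-1}\boldsymbol y_{[\tau]},\\
\boldsymbol k_\tau(x,x)&=\boldsymbol k(x,x)-\boldsymbol k_{[\tau]}(x)(K_{[\tau]}+\sigma^2I)^{-1}\boldsymbol k_{[\tau]}(x)^{\mathsf T}.
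\end{aligned}
$$
The vector $\boldsymbol\sigma_\tau(x)$ lists the posterior standard deviations, so $\|\boldsymbol\sigma_\tau(x)\|^2=\operatorname{tr}\boldsymbol k_\tau(x,x)$.

### 3.3 Information gain

The mutual information between $T$ observations at fixed designs and the underlying values of $\boldsymbol f$ is $\frac12\log\det(I+\sigma^{-2}K_{[T]})$. Its maximum over $(\tilde x_1,\dots,\tilde x_T)\in\mathcal X^T$ is the *maximum information gain* $\gamma_T$.

## 4 Adaptive $\boldsymbol\epsilon$-PAL algorithm

We recall the algorithm of Nika et al. (2025), suppressing the round index. It keeps a set $\mathcal S$ of undecided nodes and a set $\mathcal P$ of decided nodes. A node is *active* while it belongs to $\mathcal S\cup\mathcal P$.

Each active node $z$ has a rectangle $R(z)\subseteq\mathbb R^m$ with lower corner $\boldsymbol\ell(z)$, upper corner $\boldsymbol u(z)$ and diameter $\omega(z)=\|\boldsymbol u(z)-\boldsymbol\ell(z)\|$. Initially $\mathcal P$ is empty and $\mathcal S$ contains only the root, whose rectangle is $\mathbb R^m$.

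Each round has four phases. Below, $\tau$ is the number of evaluations made so far. The parameters $V_h$ and $\beta_\tau$ are given in Section 5.

### 4.1 Modeling

For each active node $z$, of depth $h$ and with parent $p$, intersect $R(z)$ with $\prod_j[L^j(z),U^j(z)]$, where
$$
\begin{aligned}
L^j(z)&=\max\big\{\mu^j_\tau(z)-\beta_\tau^{1/2}\sigma^j_\tau(z),\ \mu^j_\tau(p)-\beta_\tau^{1/2}\sigma^j_\tau(p)-V_{h-1}\big\}-V_h,\\
U^j(z)&=\min\big\{\mu^j_\tau(z)+\beta_\tau^{1/2}\sigma^j_\tau(z),\ \mu^j_\tau(p)+\beta_\tau^{1/2}\sigma^j_\tau(p)+V_{h-1}\big\}+V_h.
\end{aligned}\tag{1}
$$
At the root, the terms involving $p$ are omitted. If a rectangle becomes empty, we stop the run and count it as a failure.

### 4.2 Discarding phase

Using the updated rectangles, mark an active node $z$ as *pessimistic* if no active $w$ has $\boldsymbol\ell(z)\prec\boldsymbol\ell(w)$. Then delete every non-pessimistic $z\in\mathcal S$ such that $\boldsymbol u(z)\preceq\boldsymbol\ell(w)+\boldsymbol\epsilon$ for some pessimistic $w$.

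Pessimistic nodes survive this phase. Since there are finitely many active nodes, each of them, $w$, has a pessimistic node $w^*$ with
$$\boldsymbol\ell(w)\preceq\boldsymbol\ell(w^*).\tag{2}$$

### 4.3 $\boldsymbol\epsilon$-Covering phase

Move each $z\in\mathcal S$ to $\mathcal P$ unless some active $w$, possibly $z$ itself, satisfies
$$\boldsymbol\ell(z)+\boldsymbol\epsilon\preceq\boldsymbol u(w).\tag{3}$$

### 4.4 Refining/evaluating phase

If $\mathcal S\ne\emptyset$, select an active node $z$ of largest diameter, breaking ties by a fixed rule. Let $h$ be its depth.

- *Refine:* if $\beta_\tau^{1/2}\|\boldsymbol\sigma_\tau(z)\|\le\sqrt m\,V_h$, replace $z$ by its children in whichever of $\mathcal S,\mathcal P$ contains it. The children inherit $R(z)$.
- *Evaluate:* otherwise, make one evaluation at $z$.

### 4.5 Termination

Once $\mathcal S$ is empty, return $\hat P=\bigcup_{z\in\mathcal P}X_z$.

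## 5 Sample complexity bounds

**Assumption 1.** There are $C_{\boldsymbol k}>0$ and $\alpha\in(0,1]$ such that, for all $x,x'\in\mathcal X$ and $j\le m$,
$$\big(\mathbb E[(f^j(x)-f^j(x'))^2]\big)^{1/2}\le C_{\boldsymbol k}\,d(x,x')^\alpha,\qquad k^{jj}(x,x)\le1.$$

Fix $\delta\in(0,1)$ and $\boldsymbol\epsilon$ with $\epsilon=\min_j\epsilon^j>0$. Put $b_h=C_{\boldsymbol k}(v_1\rho^h)^\alpha$, and let $s$ be the least positive integer with $\rho^{\alpha s}\le1/2$. Take any $C_2,C_3>0$ with $C_2+C_3^2\ge2s\log N$, and set
$$V_h=4b_h\left(\sqrt{C_2+2\log\frac{2(h\vee1)^2\pi^2m}{6\delta}+h\log N+\Big(-\frac{4D_1}{\alpha}\log b_h\Big)^+}+C_3\right),$$
$$h_{\max}=\min\{h\ge0:4\sqrt m\,V_h<\epsilon\},\qquad \beta_\tau=2\log\frac{2m\pi^2N^{h_{\max}+1}(\tau+1)^2}{3\delta}.$$
These are the formulas of Nika et al., except that $h\vee1=\max\{h,1\}$ avoids $\log0$ at the root. The depth $h_{\max}$ is finite because $V_h\to0$.

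**Theorem 1** (Nika et al., 2025). *Let Assumption 1 hold and let $\bar D\ge D_1$. Define*
$$
\begin{aligned}
\Phi(T)&=K_1\beta_T\,T^{\frac{-\alpha}{\bar D+2\alpha}}(\log T)^{\frac{-(\bar D+\alpha)}{\bar D+2\alpha}}+K_2\,T^{\frac{-\alpha}{\bar D+2\alpha}}(\log T)^{\frac{\alpha}{\bar D+2\alpha}},\\
\Psi(T)&=\sqrt{C\beta_T\gamma_T/T},
\end{aligned}
$$
*with $\Phi(1)=\infty$, where*
$$C=\frac{32}{\log(1+\sigma^{-2})},\quad K_1=\frac{\sqrt m\,\sigma^2}{b_0},\quad K_2=\frac{\sqrt{32m}\,V_H}{\rho^{\alpha(H+1)}},\quad H=\left\lfloor\frac{\log T-\log\log T}{(\bar D+2\alpha)\log(1/\rho)}\right\rfloor.$$
*Let $T$ be the least positive integer with $\min\{\Phi(T),\Psi(T)\}<\epsilon$. Then, with probability at least $1-\delta$, Adaptive $\boldsymbol\epsilon$-PAL returns an $\boldsymbol\epsilon$-accurate Pareto set after at most $T$ evaluations.*

*Sketch of the proof of Theorem 1.* A selected node has diameter at least $\epsilon$. So it can be refined only if it is shallow, and evaluated only if its total posterior variance exceeds $\epsilon^2/(16\beta_\tau)$. Every evaluation therefore adds a definite amount of information, which gives $\Psi$. Also, there are few shallow nodes, and the variance at each falls below the threshold after few evaluations. This gives $\Phi$. Probability is needed only to show that the rectangles contain the true values, and accuracy then follows by induction over the phases.

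**Remark 1** (Comparison with the original statement). The original theorem is stated for $\bar D>D_1$ and for some $C_2,C_3>0$. Increasing $C$, $K_1$ or $K_2$ cannot decrease $T$, so it suffices to compare these constants. Proposition 4 and Lemma 15 of Nika et al. give
$$C'=\frac{16m}{\log(1+\sigma^{-2})},\qquad K_1'=\frac{\sqrt L\,Q\sigma^2}{b_0v_2^{\bar D}(\rho^{-(\bar D+\alpha)}-1)},\qquad K_2'=\frac{\sqrt L\,V_H}{\rho^{\alpha H}}.$$
We have taken the factor $\beta_T$ out of $K_1'$, as their theorem does. Here
$$L=m\big(8\rho^{-\alpha}(1+\rho^{-\alpha})^2+4\big)\ge32m\rho^{-2\alpha},$$
and $Q$ is a constant that their lemma asserts to exist. Thus $C\le C'$ and $K_2\le K_2'$, and $K_1\le K_1'$ for every $Q\ge(v_2/\rho)^{\bar D}$. Theorem 1 therefore implies the original statement.

**Remark 2.** We have $h_{\max}=O(\log(1/\epsilon))$ and $K_2=O(\sqrt{\log T})$. So the dimension-type bound is $\tilde O(\epsilon^{-(\bar D/\alpha+2)})$, now including the endpoint $\bar D=D_1$.

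## 6 Conclusion

The guarantee for Adaptive $\boldsymbol\epsilon$-PAL comes from two properties: the algorithm evaluates only where the variance is large, and it never loses a witness for any design. Arguing from these directly shortens the proof. It also removes the factor $m$ from the information-type constant and allows $\bar D=D_1$.

# Appendix

## A Structure and dimensionality of the design space

**Definition 2.** A compact metric space $(\mathcal X,d)$ is *well-behaved* if there are an integer $N\ge2$, numbers $0<\rho<1$ and $0<v_2\le1\le v_1$, and sets $\mathcal X_h\subseteq\mathcal X$ for $h\ge0$, with the following properties.

1. The set $\mathcal X_h$ has $N^h$ points, called the nodes of depth $h$. The cell of such a node $z$ is $X_z=\{x:d(x,z)\le d(x,w)\text{ for all }w\in\mathcal X_h\}$.
2. The nodes form an $N$-ary tree in which each cell is the union of the cells of its children.
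3. For each node $z$ of depth $h$, we have $B(z,v_2\rho^h)\subseteq X_z\subseteq B(z,v_1\rho^h)$.

Nodes of different depths count as different nodes, even when they are the same design.

**Definition 3.** The *metric dimension* $D_1$ is the infimum of the $a\ge0$ for which there is $Q$ such that, for every $r\in(0,1]$, at most $Qr^{-a}$ balls of radius $r$ cover $\mathcal X$.

**Remark 3** (The continuous version). For completeness, we recall the standard construction. Consider the pairs of nodes in $\mathcal X_h\cup\mathcal X_{h+1}$ at distance at most $3v_1\rho^h$. There are at most $4N^{2h+2}$ of them. By (4) below, the increment of $f^j$ across such a pair exceeds $hb_h$ in absolute value with probability at most $e^{-h^2/18}$. By Borel–Cantelli, almost surely none does once $h$ is large.

For each $x$, fix a branch of nodes whose cells contain $x$. The values of $f^j$ along it converge to a limit $g^j(x)$. For large $h$, we have $|g^j(x)-g^j(x')|\le3\sum_{i\ge h}ib_i$ whenever $d(x,x')\le v_1\rho^h$. So $g^j$ is continuous. By mean-square continuity, $g^j(x)=f^j(x)$ almost surely for each $x$.

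## B The proof of Theorem 1

### B.1 Preliminary results

A centered Gaussian variable $G$ with standard deviation at most $a$ satisfies
$$\mathbb P(|G|>\lambda a)\le e^{-\lambda^2/2}\qquad(\lambda\ge0).\tag{4}$$
The definition of $V_h$ shows that $V_h/b_h$ is nondecreasing and at least $4$. Since $\sqrt a+C_3\ge\sqrt{a+C_3^2}$, it also gives
$$V_h\ge4b_h\sqrt{\log(m/\delta)+(h+2s)\log N}.\tag{5}$$

**Lemma 1.** *We have $N\le\rho^{-D_1}$.*

*Proof.* A node of depth $h$ lies in no other cell of that depth, so two such nodes are more than $v_2\rho^h$ apart. A ball of radius $v_2\rho^h/2$ therefore contains at most one of them. For $a>D_1$, this gives $N^h\le Q(v_2\rho^h/2)^{-a}$ for all $h$. Take $h$th roots, let $h\to\infty$, and then let $a\downarrow D_1$. ∎

### B.2 The variance threshold

Put $\theta_\tau=\epsilon^2/(16\beta_\tau)$, which decreases with $\tau$.

**Lemma 2.** *The following hold on every run.*

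- *(a) No node deeper than $h_{\max}$ is created.*
- *(b) Every evaluation satisfies $\|\boldsymbol\sigma_\tau(\tilde x_{\tau+1})\|^2>\theta_\tau$.*
- *(c) If any evaluation is made, then $\theta_0<1$.*

*Proof.* Consider a round in which a node $\bar z$, of depth $h$, is selected. Some $z$ remains in $\mathcal S$ after the covering phase, so (3) holds for some active $w$.

Suppose that $\omega(\bar z)<\epsilon$. Then every side of every active rectangle is shorter than $\epsilon$. By (3) and (2), for all $j$,
$$u^j(z)<\ell^j(z)+\epsilon^j\le u^j(w)<\ell^j(w)+\epsilon^j\le\ell^j(w^*)+\epsilon^j.$$
So $\boldsymbol\ell(z)\prec\boldsymbol\ell(w^*)$ and $\boldsymbol u(z)\preceq\boldsymbol\ell(w^*)+\boldsymbol\epsilon$. Thus $z$ was discarded, a contradiction. Together with (1) and the triangle inequality, this proves
$$\epsilon\le\omega(\bar z)\le2\beta_\tau^{1/2}\|\boldsymbol\sigma_\tau(\bar z)\|+2\sqrt m\,V_h.\tag{6}$$

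If $\bar z$ is refined, (6) gives $\epsilon\le4\sqrt m\,V_h$. So a node of depth $h_{\max}$ is never refined, which proves (a). If $\bar z$ is evaluated, (6) gives $\epsilon\le\omega(\bar z)<4\beta_\tau^{1/2}\|\boldsymbol\sigma_\tau(\bar z)\|$, which proves (b).

For (c), take the round of the first evaluation. So far the posterior mean has been zero, so every rectangle has $\boldsymbol\ell=-\boldsymbol u$ and $\|\boldsymbol u\|=\omega/2$. Now (3) reads $\boldsymbol\epsilon\preceq\boldsymbol u(z)+\boldsymbol u(w)$, and hence
$$\sqrt m\,\epsilon\le\|\boldsymbol u(z)\|+\|\boldsymbol u(w)\|\le\omega(\bar z)<4\beta_0^{1/2}\|\boldsymbol\sigma_0(\bar z)\|\le4\sqrt{m\beta_0}.\qquad∎$$

### B.3 Two good events

Define the following events.

- $\mathcal F_1$: we have $|f^j(z)-\mu^j_\tau(z)|\le\beta_\tau^{1/2}\sigma^j_\tau(z)$ for all $j$, all $\tau$ reached by the run, and all nodes $z$ of depth at most $h_{\max}$.
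- $\mathcal F_2$: we have $|f^j(x)-f^j(z)|\le V_h$ for all $j$ and $h$, all nodes $z$ of depth $h$, and all $x\in X_z$.

**Lemma 3.** *We have $\mathbb P(\mathcal F_1\cap\mathcal F_2)\ge1-\delta$.*

*Proof.* Earlier observations determine whether and where each evaluation is made. So, given the first $\tau$ observations, $f^j(z)$ has the Gaussian law of Section 3.2. There are at most $N^{h_{\max}+1}$ nodes of depth at most $h_{\max}$, and (4) gives
$$\mathbb P(\mathcal F_1^c)\le mN^{h_{\max}+1}\sum_{\tau\ge0}e^{-\beta_\tau/2}=\delta/4.$$

Next, for each $j$ and each node $w$ of depth $i\ge s$, let $w'$ be its ancestor of depth $i-s$ and consider the inequality
$$|f^j(w)-f^j(w')|\le2b_{i-s}\sqrt{\log(mN^i/\delta)}.\tag{7}$$
Since $w\in X_{w'}$, this increment has standard deviation at most $b_{i-s}$. By (4), the probability that some instance of (7) fails is at most
$$\sum_{i\ge s}mN^i\Big(\frac{\delta}{mN^i}\Big)^2\le\frac{\delta^2}{m}\le\frac\delta2.$$

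Suppose that none fails, and let $x\in X_z$ with $z$ of depth $h$. Choose successive descendants $z=z_0,z_1,\dots$, with $z_n$ of depth $h+ns$, whose cells contain $x$. Then $z_n\to x$, and $b_{h+(n-1)s}\le2^{1-n}b_h$. Continuity and (7) give
$$|f^j(x)-f^j(z)|\le4b_h\sum_{n\ge1}2^{-n}\sqrt{\log(m/\delta)+(h+ns)\log N}.$$
We have $\sum2^{-n}=1$ and $\sum n2^{-n}=2$. By Jensen's inequality and (5), the right side is at most $V_h$. Thus $\mathcal F_2$ holds. ∎

### B.4 Accuracy under the good events

**Lemma 4.** *On $\mathcal F_1\cap\mathcal F_2$, no rectangle becomes empty, and any returned set $\hat P$ is an $\boldsymbol\epsilon$-accurate Pareto set.*

*Proof.* By Lemma 2(a), $\mathcal F_1$ applies to each active node $z$ and its parent $p$. Also $|f^j(z)-f^j(p)|\le V_{h-1}$ by $\mathcal F_2$. So $f^j(z)$ lies between the maximum and the minimum in (1), and $\mathcal F_2$ gives $L^j(z)\le f^j(x)\le U^j(z)$ for all $x\in X_z$. Rectangles change only by intersection with these intervals and by inheritance. Hence, at all times,
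$$\boldsymbol f(X_z)\subseteq R(z)\quad\text{for every active }z.\tag{8}$$

Call an active node $w$ a *witness* for a design $x$ if
$$x\in X_w\quad\text{or}\quad\boldsymbol f(x)\preceq\boldsymbol\ell(w)+\boldsymbol\epsilon.$$
We claim that **every design has a witness at all times**. Initially the root is one. Modeling only raises lower corners, and covering and evaluating change neither the active set nor the rectangles. When a witness is refined, one of its children is a witness.

Suppose that a witness $w$ is discarded. If $x\in X_w$, then (8) and the discarding rule give $\boldsymbol f(x)\preceq\boldsymbol u(w)\preceq\boldsymbol\ell(w')+\boldsymbol\epsilon$ for some pessimistic $w'$. Otherwise (2) gives $\boldsymbol f(x)\preceq\boldsymbol\ell(w^*)+\boldsymbol\epsilon$. Pessimistic nodes survive the phase, so the claim holds. It has two consequences.

*(i) Every $x\in\mathcal X$ satisfies $\boldsymbol f(x)\preceq\boldsymbol f(x')+\boldsymbol\epsilon$ for some $x'\in\hat P$.* At termination, $x$ has a witness $w\in\mathcal P$. If $x\in X_w$, take $x'=x$. Otherwise take $x'=w$ and use (8).

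*(ii) No $x'\in\hat P$ and $x\in\mathcal X$ satisfy $\boldsymbol f(x')+2\boldsymbol\epsilon\preceq\boldsymbol f(x)$.* Suppose that they do. Some covering phase moved a node $z$ with $x'\in X_z$ to $\mathcal P$. Let $w$ be a witness for $x$ at that moment. For either kind of witness, (8) gives $\boldsymbol f(x)\preceq\boldsymbol u(w)+\boldsymbol\epsilon$. Therefore
$$\boldsymbol\ell(z)+\boldsymbol\epsilon\preceq\boldsymbol f(x')+\boldsymbol\epsilon\preceq\boldsymbol f(x)-\boldsymbol\epsilon\preceq\boldsymbol u(w).$$
This is (3), so $z$ could not have been moved.

Finally, for any $x$, a maximizer of $\sum_jf^j$ on the compact set $\{x':\boldsymbol f(x)\preceq\boldsymbol f(x')\}$ is Pareto optimal. So $\boldsymbol f(\mathcal X)\subseteq\boldsymbol f(\mathcal O)-\mathbb R^m_+$, and (ii) gives $\boldsymbol f(\hat P)\subseteq\mathcal Z_{\boldsymbol\epsilon}$. Each point of $\mathcal Z_{\boldsymbol\epsilon}$ lies below some $\boldsymbol f(x)$, so (i) gives the rest of Definition 1. ∎

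### B.5 Derivation of the information-type bound

**Proposition 1.** *If $\Psi(T)<\epsilon$, then no run makes more than $T$ evaluations.*

*Proof.* Suppose that a run does, and put $A_\tau=\boldsymbol k_\tau(\tilde x_{\tau+1},\tilde x_{\tau+1})$. By Lemma 2, $\operatorname{tr}A_\tau>\theta_T$ for $\tau<T$, and $\theta_T<1$. The matrix $\sigma^2I_m+A_\tau$ is the Schur complement of $\sigma^2I+K_{[\tau]}$ in $\sigma^2I+K_{[\tau+1]}$. Hence
$$2\gamma_T\ge\sum_{\tau=0}^{T-1}\log\det(I_m+\sigma^{-2}A_\tau)\ge T\log(1+\sigma^{-2}\theta_T)\ge T\theta_T\log(1+\sigma^{-2}).$$
The second step uses $\det(I+A)\ge1+\operatorname{tr}A$ for positive semidefinite $A$. The third uses concavity of the logarithm. Substituting $\theta_T=\epsilon^2/(16\beta_T)$ gives $\Psi(T)\ge\epsilon$, a contradiction. ∎

### B.6 Derivation of the dimension-type bound

**Proposition 2.** *If $\Phi(T)<\epsilon$, then no run makes more than $T$ evaluations.*

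*Proof.* Suppose that a run does, and consider its first $T+1$ evaluations. Let $M$ be the number of nodes of depth at most $h_{\max}$, and put $q=m\sigma^2/\theta_T$.

After $n\ge1$ evaluations at $z$, we have $(\sigma^j_\tau(z))^2\le\sigma^2/n$. Indeed, the posterior variance depends only on the list of designs. For a fixed list it is the least mean squared error of any estimator of $f^j(z)$, and the average of the $n$ observations has error $\sigma^2/n$.

By Lemma 2(b), a further evaluation at $z$ therefore requires $n<q$, and so $n+1<2q$. Thus each node receives at most $\max\{1,2q\}$ of these evaluations, and Lemma 2(a) gives
$$T+1\le\max\{M,\,2qM\}.\tag{9}$$

We show that both terms are smaller than $T+1$. Note that $T\ge2$. Put $r=(\log T/T)^{1/(\bar D+2\alpha)}$, so that $\rho^{H+1}<r\le\rho^H$. The hypothesis becomes
$$r^\alpha\Big(\frac{K_1\beta_T}{\log T}+K_2\Big)<\epsilon.\tag{10}$$
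In particular $\epsilon>K_2r^\alpha>4\sqrt m\,V_H$, so $h_{\max}\le H$. By Lemma 1,
$$M<2N^H\le2r^{-\bar D}=\frac{2r^{2\alpha}T}{\log T}.\tag{11}$$

*The term $2qM$.* Since $V_H\ge4b_H$, we have $K_1K_2\ge16m\sigma^2$. Squaring (10) and using $(a+b)^2\ge4ab$ gives $\epsilon^2>64m\sigma^2\beta_Tr^{2\alpha}/\log T$. This says that $q<\log T/(4r^{2\alpha})$, so $2qM<T$ by (11).

*The term $M$.* If $h_{\max}=0$, then $M=1$. Otherwise $\epsilon\le4\sqrt m\,V_0\le K_2/\sqrt2$, because $V_h/b_h$ is nondecreasing. Then (10) gives $r^{2\alpha}<1/2$, and (11) gives $M<T/\log T<T+1$.

These estimates contradict (9). ∎

### B.7 The final step of the proof of Theorem 1

For fixed $\epsilon$, we have $\beta_T=O(\log T)$ and $K_2=O(\sqrt{\log T})$. So $\Phi(T)\to0$, and the integer $T$ in the theorem exists. By Propositions 1 and 2, every run makes at most $T$ evaluations. By Lemma 2(a), it makes finitely many refinements. Each round except the last evaluates or refines, so every run stops. By Lemmas 3 and 4, with probability at least $1-\delta$ the run does not fail and returns an $\boldsymbol\epsilon$-accurate Pareto set. ∎
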